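\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tas}{\xrightarrow{\;a.s.\;}}
\newcommand{\tP}{\xrightarrow{\;\mathcal P\;}}
\newcommand{\tD}{\xrightarrow{\;\mathcal D\;}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\fin}{\hfill$\blacksquare$}

\title{\bf A short proof of the asymptotics of a general\\
change-point test in multivariate time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Diop and Kengne (2021) test for a parameter change with a
Wald-type statistic built from a general contrast. We give a short proof, under their
assumptions, that this statistic converges to the supremum of the squared norm of a
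Brownian bridge when there is no change, and diverges under the alternative. The
statistic is written exactly as a CUSUM of scores with two matrix coefficients that have
the same constant limit. One inequality then reduces the null limit to the invariance
principle for martingales, with no need for a rate of convergence of the estimators.
The same proof applies when the assumptions on moving segments are replaced by standard
regularity conditions.

\section{Introduction}

Tests for a change in a parameter go back to Page (1955). Many of them compare the
estimators computed on the two sides of each candidate instant. Let $(Y_1,\ldots,Y_n)$
be a multivariate sample, continuous or integer valued, from a model whose parameter
lies in a compact set $\Theta\subset\R^d$. The problem is to decide between:
\begin{enumerate}
\item[H$_0$:] The whole sample comes from one process $Y=\{Y_t,\,t\in\Z\}$, with
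parameter $\theta^*$.
\item[H$_1$:] Up to some instant $1<t^*<n$ the sample comes from a process $Y^{(1)}$
with parameter $\theta_1^*$, and afterwards from a process $Y^{(2)}$ with parameter
$\theta_2^*\neq\theta_1^*$.
\end{enumerate}
Given functions $\widehat\varphi_t(\theta)$ computed from $Y_1,\ldots,Y_t$, the minimum
contrast estimator on a segment $T$ is a measurable choice
\[
\hth(T)\in\underset{\theta\in\Theta}{\operatorname{argmin}}\ \widehat C(T,\theta),
\qquad \widehat C(T,\theta)=\sum_{t\in T}\widehat\varphi_t(\theta).
\]
Write $T_{\ell,\ell'}=\{\ell,\ldots,\ell'\}$. Following Doukhan and Kengne (2015),
Diop and Kengne (2021) maximize over $k$ a weighted distance between $\hth(T_{1,k})$ and
$\hth(T_{k+1,n})$. Their main result is the limit of this maximum under H$_0$, and they
complement it with consistency under H$_1$. We refer throughout to the arXiv version of
April 2021, the only one we have consulted.

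\medskip

The delicate point is that $k/n$ may approach $0$ or $1$. Andrews (1993) keeps $k/n$ in
a compact subset of $(0,1)$. The general framework of Lee {\it et al.} (2003) takes as
a hypothesis an expansion of the estimator with a uniformly negligible remainder. Ling
(2007), who aims at a finer Darling--Erd\H{o}s limit, proves uniform expansions for near
epoch dependent series by means of strong laws with rates and strong invariance
principles. Kengne (2012) and Diop and Kengne (2021) introduce an auxiliary statistic
with a deterministic weight matrix, and control the remainders by the bound
$\sqrt k\,\|\hth(T_{1,k})-\theta^*\|=O_P(1)$, drawn from asymptotic normality. That
bound is not uniform in $k$, even for a sample mean (see Section \ref{sec_app}), so
this route needs a further argument.

\medskip

Our proof rests on the following observations.
\begin{enumerate}
\item[(i)] There is no need to work at the scale $\sqrt k$. The weight $k(n-k)$ in the
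statistic cancels the lengths of the two segments, and what remains is an exact
expression, (\ref{identity}) below, in the partial sums of the scores divided by
$\sqrt n$. The auxiliary statistic, the asymptotic expansions of the estimators and the
use of asymptotic normality are all replaced by the single inequality (\ref{bound}).
\item[(ii)] This inequality only requires uniform convergence, without rate, of the
estimators and of the Hessians. Under the assumptions of Diop and Kengne, this is
obtained by writing the relevant segments in one list, with no uniform law of large
numbers.
\end{enumerate}
The tools are classical. In particular, the Taylor formula (\ref{taylor}) is the usual
starting point for $M$-estimators; in the change-point setting see Ling (2007, (6.2))
and Kengne (2012, Section 5.1). Our contribution is the shorter path from that formula
to the theorem. We also prove the consistency of the weight matrix, which Diop and
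Kengne state without proof.

\medskip

Section 2 recalls the assumptions and states the two theorems. Section 3 shows that the
argument also works under standard regularity conditions; it is not needed for the two
theorems. All proofs are in Section 4.

\section{General change-point detection procedure}

\subsection{Assumptions}

We denote by $\|\cdot\|$ the Euclidean norm and the associated operator norm, and set
$\|f\|_\Theta=\sup_{\theta\in\Theta}\|f(\theta)\|$. The choice of norm does not affect
the assumptions, but the norm in the limit (\ref{limit}) must be the Euclidean one.
The number of points of $T$ is $|T|$.

Call a deterministic sequence of segments $T_n=T_{j_n,k_n}\subset\{1,2,\ldots\}$
\emph{admissible} if $k_n-j_n\to\infty$. The assumptions of Diop and Kengne on
$(Y,\theta^*)$ are the following, where $(T_n)$ is an arbitrary admissible sequence.
\begin{enumerate}
\item[(\textbf{A1}):] $Y$ is stationary and ergodic.
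\item[(\textbf{A2}):] $\hth(T_n)\tas\theta^*$.
\item[(\textbf{A3}):] Each $\widehat\varphi_t$ is of class $C^1$, with gradient
$\widehat g_t$. There are $C^1$ random functions $(\varphi_t)_{t\in\Z}$ whose gradients
$g_t$ form a stationary ergodic sequence, with
\begin{equation}\label{A3}
\E\|g_0\|_\Theta^2<\infty,\qquad
\frac1{\sqrt{|T_n|}}\sum_{t\in T_n}\|\widehat g_t-g_t\|_\Theta\tP0 .
\end{equation}
The vectors $g_t(\theta^*)$ are martingale differences for the filtration of $Y$, and
$G=\E[g_0(\theta^*)g_0(\theta^*)^\top]$ is positive definite.
\item[(\textbf{A4}):] The functions $\widehat\varphi_t$ and $\varphi_t$ are of class
$C^2$, the Hessians $\nabla^2\varphi_t$ form a stationary ergodic sequence, and
$\E\|\nabla^2\varphi_0\|_\Theta<\infty$. With
$\widehat H_T=|T|^{-1}\sum_{t\in T}\nabla^2\widehat\varphi_t$ and
$H=\E\nabla^2\varphi_0$,
\begin{equation}\label{A4}
\|\widehat H_{T_n}-H\|_\Theta\tas0 .
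\end{equation}
The matrix $F=H(\theta^*)$ is invertible, and
$\sqrt{|T_n|}\,(\hth(T_n)-\theta^*)\tD\mathcal N(0,\Omega)$, where
$\Omega=F^{-1}GF^{-1}$.
\end{enumerate}
Diop and Kengne normalize by $|T_n|-1$, which is equivalent. Stationarity refers to
sequences of random functions, as in their use of the uniform law of large numbers.
The footnote in Section \ref{sec_proof1} covers the case where it is only assumed for
each fixed $\theta$.

\subsection{Change-point test and asymptotic results}

Let $u_n,v_n$ be integers that tend to infinity and are $o(n)$, and let
$\mathcal T_n=[v_n,n-v_n]\cap\N$. Put
\[
\widehat F(T)=\widehat H_T(\hth(T)),\qquad
\widehat G(T)=\frac1{|T|}\sum_{t\in T}\widehat g_t(\hth(T))\,\widehat g_t(\hth(T))^\top,
\qquad
\widehat V(T)=\widehat F(T)\widehat G(T)^{-1}\widehat F(T),
\]
with the Moore--Penrose inverse if $\widehat G(T)$ is singular. The weight matrix
$\widehat\Omega(u_n)=\frac12[\widehat V(T_{1,u_n})+\widehat V(T_{u_n+1,n})]$ is positive
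semi-definite; note that it estimates $\Omega^{-1}$. The test statistic is
$\widehat Q_n=\max_{k\in\mathcal T_n}\widehat Q_{n,k}$, where
\[
\widehat Q_{n,k}=\frac{(k(n-k))^2}{n^3}
\big(\hth(T_{1,k})-\hth(T_{k+1,n})\big)^\top\,\widehat\Omega(u_n)\,
\big(\hth(T_{1,k})-\hth(T_{k+1,n})\big).
\]
The next two statements are Theorems 2.1 and 2.2 of Diop and Kengne (2021).

\begin{thm}\label{th1}
Suppose that H$_0$ is true, that $\theta^*$ is interior to $\Theta$, and that
$(Y,\theta^*)$ satisfies {\rm(\textbf{A1})--(\textbf{A4})}. Then, with $W_d$ a standard
Brownian bridge in $\R^d$,
\begin{equation}\label{limit}
\widehat Q_n\tD\sup_{0\le\tau\le1}\|W_d(\tau)\|^2 .
\end{equation}
\end{thm}

Under H$_1$, as in the original proof, (\textbf{A2}) for each regime is understood to
apply to the estimators computed from the observed sample on segments of that regime.

\begin{thm}\label{th2}
Suppose that H$_1$ is true with $t^*=[n\tau^*]$ for some $\tau^*\in(0,1)$, that
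$\theta_1^*,\theta_2^*$ are interior to $\Theta$, and that $(Y^{(1)},\theta_1^*)$ and
$(Y^{(2)},\theta_2^*)$ satisfy {\rm(\textbf{A1})--(\textbf{A4})}. Then
$\widehat Q_n\tP+\infty$.
\end{thm}

The segments that enter the statistic form the family
\[
\mathcal S_n=\big\{T_{1,k},\ T_{k+1,n}\ :\ k\in\mathcal T_n\cup\{u_n\}\big\}.
\]
From some index $n_0$ on, each of them has at least $m_n=\min(u_n,v_n)$ points. The
proof of Theorem \ref{th1} uses (\textbf{A2}) and (\ref{A4}) only to obtain
\begin{equation}\label{U}
\varepsilon_n:=\max_{T\in\mathcal S_n}
\Big(\|\hth(T)-\theta^*\|+\|\widehat H_T-H\|_\Theta\Big)\tP0 .
\end{equation}

\section{Application under standard regularity conditions}\label{sec_app}

Almost sure convergence along every admissible sequence is a strong requirement. Let
the $Y_t$ be independent and uniform on $\{-1,1\}$, and take $\Theta=[-1,1]$ and
$\widehat\varphi_t(\theta)=\varphi_t(\theta)=\theta^2/2-\theta Y_t$. Then $\hth(T)$ is
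the sample mean $\bar Y_T$, and $\theta^*=0$. Choose pairwise disjoint segments, $2^m$
of length $m$ for each $m$, ordered by length. By the second Borel--Cantelli lemma,
$\bar Y_T=1$ for infinitely many of them almost surely, so (\textbf{A2}) fails. It is
therefore important that the proof only needs (\ref{U}), which holds in this example
and under the usual conditions for consistency.

\begin{prop}\label{prop}
Suppose that H$_0$ is true, $\theta^*$ is interior to $\Theta$, {\rm(\textbf{A3})}
holds, $\widehat\varphi_t$ and $\varphi_t$ are of class $C^2$, and:
\begin{enumerate}
\item[(a)] $(\varphi_t)_{t\in\Z}$ is stationary and ergodic, and for $i=0,2$ we have
$\E\|\nabla^i\varphi_0\|_\Theta<\infty$ and
$\|\nabla^i\widehat\varphi_t-\nabla^i\varphi_t\|_\Theta\to0$ a.s.\ as $t\to\infty$;
\item[(b)] $\theta^*$ is the only minimizer of $M(\theta)=\E\varphi_0(\theta)$, and $F$
is invertible.
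\end{enumerate}
Then {\rm(\ref{U})} and {\rm(\ref{limit})} hold.
\end{prop}

The same example shows why uniformity in $k$ has to be addressed. First,
$\max_{k\in\mathcal T_n}\sqrt k\,|\bar Y_{T_{1,k}}|\tP\infty$. Indeed, the maximum over
$\delta n\le k\le n/2$ converges in law to
$\sup_{\delta\le\tau\le1/2}|B(\tau)|/\sqrt\tau$, with $B$ a Brownian motion, and this
tends to infinity as $\delta\to0$ by the law of the iterated logarithm.

Second, Theorem \ref{th1} becomes false if (\textbf{A2}) is only assumed in probability.
Enlarge $\Theta$ to $[-1,1]\cup[2,3]$ and set $\widehat\varphi_t=\varphi_t=0$ on
$[2,3]$. A minimizer is $\hth(T)=\bar Y_T$ if $\bar Y_T\ne0$, and $\hth(T)=2$ otherwise.
It is consistent in probability along every admissible sequence; (\textbf{A1}),
(\textbf{A3}) and (\textbf{A4}) hold; and $\widehat\Omega(u_n)\tP1$. By the arcsine law,
with probability tending to $1/2$, the sum $Y_1+\cdots+Y_k$ vanishes at some
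$k\in[n/4,n/2]$ but not at $k=n$. At such a zero, $\hth(T_{1,k})=2$ and
$\hth(T_{k+1,n})\le1$, so that $\widehat Q_n\ge(3/16)^2\,n\,\widehat\Omega(u_n)$.

\section{Proofs of the main results}

Besides the ergodic theorem, Theorems \ref{th1} and \ref{th2} require two textbook
results.
\begin{itemize}
\item \emph{Invariance principle.} If $(\xi_t)$ is a stationary ergodic sequence of
martingale differences in $\R^d$ with covariance $I_d$, then
$(n^{-1/2}\sum_{t=1}^{[n\tau]}\xi_t)_{0\le\tau\le1}$ converges in law in
$D([0,1],\R^d)$ to a standard Brownian motion $B_d$ (Billingsley (1968), Theorem 23.1;
for vectors see Jacod and Shiryaev (2003), Theorem VIII.3.33).
\item \emph{Continuous mapping.} Let $X_n\tD X$, and let $h_n,h$ be measurable maps
such that $h_n(x_n)\to h(x)$ whenever $x_n\to x$ and $x$ lies in a fixed set that
contains $X$ almost surely. Then $h_n(X_n)\tD h(X)$ (Billingsley (1968), Theorem 5.5).
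\end{itemize}

\subsection{Proof of the results of Section 2}

\subsubsection{Proof of Theorem \ref{th1}}\label{sec_proof1}

\textbf{(i) Uniformity.} List the segments of $\mathcal S_{n_0}$, then those of
$\mathcal S_{n_0+1}$, and so on. Each family is finite and $m_n\to\infty$, so the list
is an admissible sequence. The quantity
$\|\hth(T)-\theta^*\|+\|\widehat H_T-H\|_\Theta$ depends on $T$ but not on $n$, and by
(\textbf{A2}) and (\ref{A4}) it tends to $0$ almost surely along the list. Its maxima
$\varepsilon_n$ over the successive blocks then tend to $0$ as well, which proves
(\ref{U}). Since $H$ is continuous by dominated convergence, (\ref{U}) gives
\begin{equation}\label{hess}
\max_{T\in\mathcal S_n}\ \sup_{\|\theta-\theta^*\|\le\varepsilon_n}
\|\widehat H_T(\theta)-F\|\tP0 .
\end{equation}

\medskip\noindent
\textbf{(ii) The weight matrix.} Let $T=T_{1,u_n}$ or $T=T_{u_n+1,n}$. By (\ref{hess}),
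$\widehat F(T)\tP F$. For $\delta>0$, let
$w_t(\delta)=\sup_{\|\theta-\theta^*\|\le\delta}\|g_t(\theta)-g_t(\theta^*)\|$. On the
event $\{\varepsilon_n\le\delta\}$,
\begin{equation}\label{gram}
\frac1{|T|}\sum_{t\in T}\|\widehat g_t(\hth(T))-g_t(\theta^*)\|^2
\le 2\Big(\frac1{\sqrt{|T|}}\sum_{t\in T}\|\widehat g_t-g_t\|_\Theta\Big)^2
+\frac2{|T|}\sum_{t\in T}w_t(\delta)^2 .
\end{equation}
The first term on the right is $o_P(1)$ by (\ref{A3}). The second has mean
$2\E[w_0(\delta)^2]$, which tends to $0$ with $\delta$ by dominated convergence. By
Markov's inequality, the left side is $o_P(1)$.\footnote{This is the only step of the
proof that uses more than stationarity at each fixed $\theta$. Under that weaker
reading one can argue from (\textbf{A4}) instead. With $L=[t^{1/4}]$, (\ref{A4}) shows
that $\nabla^2\widehat\varphi_t=(L+1)\widehat H_{T_{t-L,t}}-L\widehat H_{T_{t-L,t-1}}$
is a.s.\ $O(t^{1/4})$, uniformly on $\Theta$. For large $n$ we have $t\le2|T|$ on $T$,
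and $\hth(T)-\theta^*=O_P(|T|^{-1/2})$. Hence
$\max_{t\in T}\|\widehat g_t(\hth(T))-\widehat g_t(\theta^*)\|=o_P(1)$, and this maximum
can replace $w_t(\delta)$ in (\ref{gram}).}
By stationarity and the ergodic theorem,
$|T|^{-1}\sum_{t\in T}g_t(\theta^*)g_t(\theta^*)^\top\tP G$. The Cauchy--Schwarz
inequality now yields $\widehat G(T)\tP G$. Hence $\widehat V(T)$ and
$\widehat\Omega(u_n)$ converge in probability to $FG^{-1}F=\Omega^{-1}$.

\medskip\noindent
\textbf{(iii) The statistic is a CUSUM.} With probability tending to one, the closed
ball of radius $\varepsilon_n$ around $\theta^*$ is interior to $\Theta$. Then, for
every $T\in\mathcal S_n$, the gradient of $\widehat C(T,\cdot)$ vanishes at $\hth(T)$,
and so
\begin{equation}\label{taylor}
-\sum_{t\in T}\widehat g_t(\theta^*)=|T|\,F_T\,(\hth(T)-\theta^*),\qquad
F_T=\int_0^1\widehat H_T\big(\theta^*+s(\hth(T)-\theta^*)\big)\,ds .
\end{equation}
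By (\ref{hess}), $\max_{T\in\mathcal S_n}\|F_T-F\|\tP0$, so we may also restrict to the
event where all the $F_T$ are invertible. Put $A_T=\widehat\Omega(u_n)^{1/2}F_T^{-1}$
and $A=\Omega^{-1/2}F^{-1}$. By (ii),
\[
\eta_n:=\max_{T\in\mathcal S_n}\|A_T-A\|\tP0 .
\]
Let $Z_n(\tau)=n^{-1/2}\sum_{t=1}^{[n\tau]}\widehat g_t(\theta^*)$. Solve (\ref{taylor})
for $\hth(T_{1,k})$ and $\hth(T_{k+1,n})$ and substitute in $\widehat Q_{n,k}$. For
$k\in\mathcal T_n$ and $\tau=k/n$, this gives exactly
\begin{equation}\label{identity}
\widehat Q_{n,k}^{1/2}=
\Big\|(1-\tau)\,A_{T_{1,k}}Z_n(\tau)
-\tau\,A_{T_{k+1,n}}\big(Z_n(1)-Z_n(\tau)\big)\Big\| .
\end{equation}
If both matrices are replaced by $A$, the vector inside the norm becomes
$A(Z_n(\tau)-\tau Z_n(1))$. Therefore, with
$h_n(x)=\max_{k\in\mathcal T_n}\|x(k/n)-(k/n)\,x(1)\|$, the triangle inequality gives
\begin{equation}\label{bound}
\big|\widehat Q_n^{1/2}-h_n(AZ_n)\big|\le2\,\eta_n\sup_{0\le\tau\le1}\|Z_n(\tau)\| .
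\end{equation}

\medskip\noindent
\textbf{(iv) The limit.} By (\ref{A3}) on $T_{1,n}$, replacing $\widehat g_t$ by $g_t$
changes $Z_n$ by $o_P(1)$ in supremum norm. Since $AGA^\top=I_d$, the invariance
principle gives $AZ_n\tD B_d$. In particular $\sup_\tau\|Z_n(\tau)\|=O_P(1)$, and the
right side of (\ref{bound}) is $o_P(1)$. If $x_n\to x$ in $D([0,1],\R^d)$ and $x$ is
continuous, the convergence is uniform; as $v_n/n\to0$, it follows that
$h_n(x_n)\to\sup_\tau\|x(\tau)-\tau x(1)\|$. By continuous mapping,
\[
\widehat Q_n^{1/2}\tD\sup_{0\le\tau\le1}\|B_d(\tau)-\tau B_d(1)\|,
\]
which is (\ref{limit}). \fin

\subsubsection{Proof of Theorem \ref{th2}}

For large $n$, $u_n\le t^*$ and $t^*\in\mathcal T_n$. Part (ii) above, applied to
$Y^{(1)}$, shows that $\widehat V(T_{1,u_n})$ converges in probability to a positive
definite matrix $V_1$. By (\textbf{A2}), $\Delta_n=\hth(T_{1,t^*})-\hth(T_{t^*+1,n})$
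tends to $\Delta=\theta_1^*-\theta_2^*\ne0$. Since $\widehat V(T_{u_n+1,n})$ is positive
semi-definite,
\[
\frac{\widehat Q_n}{n}\ \ge\
\frac12\Big(\frac{t^*(n-t^*)}{n^2}\Big)^2\Delta_n^\top\widehat V(T_{1,u_n})\Delta_n
\ \tP\ \frac12\big(\tau^*(1-\tau^*)\big)^2\Delta^\top V_1\Delta>0 .
\]
Hence $\widehat Q_n\tP+\infty$. \fin

\subsection{Proof of Proposition \ref{prop}}

We combine the consistency argument of Wald (1949) with the usual shift of the backward
sums to the origin, as in Ling (2007). We use the uniform ergodic theorem of Ranga Rao
(1962): if $(f_t)$ is a stationary ergodic sequence of centered continuous random
functions on the compact set $\Theta$, with $\E\|f_0\|_\Theta<\infty$, then
$\|\ell^{-1}\sum_{t=1}^\ell f_t\|_\Theta\to0$ almost surely.

Fix $i\in\{0,2\}$ and let $f_t=\nabla^i\varphi_t-\E\nabla^i\varphi_0$. The sequence
$(f_{-t})$ is also stationary and ergodic, because the shift and its inverse have the
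same invariant sets. Thus
\[
R_m^\pm=\sup_{\ell\ge m}\Big\|\frac1\ell\sum_{t=1}^\ell f_{\pm t}\Big\|_\Theta\tas0
\qquad(m\to\infty).
\]
The averages of $f_t$ over the segments $T_{1,k}$ of $\mathcal S_n$ are bounded by
$R^+_{m_n}$. Those over the segments $T_{k+1,n}$ are bounded by
$\sup_{\ell\ge m_n}\|\ell^{-1}\sum_{t=1}^\ell f_{n+1-t}\|_\Theta$, which has the law of
$R^-_{m_n}$. Next, let $b_t=\|\nabla^i\widehat\varphi_t-\nabla^i\varphi_t\|_\Theta$. For
every $N$,
\[
\max_{T\in\mathcal S_n}\frac1{|T|}\sum_{t\in T}b_t
\le\frac1{m_n}\sum_{t=1}^Nb_t+\sup_{t>N}b_t ,
\]
so the left side tends to $0$ almost surely by (a). Taking $i=2$ and $i=0$, we obtain
\[
\max_{T\in\mathcal S_n}\|\widehat H_T-H\|_\Theta\tP0
\qquad\text{and}\qquad
\rho_n:=\max_{T\in\mathcal S_n}\big\||T|^{-1}\widehat C(T,\cdot)-M\big\|_\Theta\tP0 .
\]
By the definition of $\hth(T)$, $M(\hth(T))-M(\theta^*)\le2\rho_n$ for all
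$T\in\mathcal S_n$. Since $M$ is continuous on a compact set and $\theta^*$ is its only
minimizer, (\ref{U}) follows.

From (\ref{U}) onwards, the proof of Theorem \ref{th1} uses only (\textbf{A3}), the
smoothness of the contrasts, the bound $\E\|\nabla^2\varphi_0\|_\Theta<\infty$, the
invertibility of $F$ and the fact that $\theta^*$ is interior. All of these are assumed
here, so (\ref{limit}) holds. \fin

\end{document}
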